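# Reinforcement learning in communicating MDPs: worst-case regret with the exact constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case high-probability regret of reinforcement learning in communicating Markov Decision Processes (MDPs), including its leading constant. For $S$ states, $A$ actions and unknown diameter $D$, we combine posterior sampling with a reward bonus and obtain, with probability $1-\rho$, regret at most
$$\Big(\sqrt{8/27}+o(1)\Big)\sqrt{DSAT\log(1/\rho)}$$
plus a term polylogarithmic in the horizon $T$. The $o(1)$ term is always bounded, and it vanishes as $SA$ and $1/\rho$ grow. A matching lower bound shows that $\sqrt{8/27}$ cannot be improved. When the diameter is replaced by the span of the optimal bias, the exact constant is $1/\sqrt2$.

## 1 Introduction

An agent in an unknown MDP learns the transition probabilities only by acting, and it pays for this knowledge in lost reward. That loss is its regret. Two principles for keeping regret small come from multi-armed bandits: optimism, which acts on inflated estimates, and posterior sampling, which acts on random draws from a posterior.

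We study regret along one trajectory of length $T$, without resets, in a communicating MDP. Jaksch et al. (2010) proved an upper bound of $\tilde O(DS\sqrt{AT})$, and a lower bound of $0.015\sqrt{DSAT}$ in expectation. Agrawal and Jia (2017, revised arXiv version) showed that a posterior sampling algorithm has regret
$$O\big((DS\sqrt{AT}+DS^3A^2)\log^3(SAT/\rho)\big)$$
with probability $1-\rho$. Zhang and Ji (2019) reached the lower bound up to logarithms. Boone and Zhang (2024) did so tractably and without prior knowledge. Their leading term has order $\sqrt{H^*SAT\log(SAT/\rho)}$, where $H^*\le D$ is the bias span. Zamir, Zurek and Chen (2026) gave variance-dependent bounds with much smaller lower-order terms. Shihab et al. (2026) raised the lower constant to $0.029$. They also observed that known upper and lower bounds cannot be compared at the level of constants, because their logarithmic factors and types of guarantee differ.

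**The main contribution** of this paper is a pair of bounds that agree, constant included. Theorem 1 gives the leading term $\sqrt{(8/27)DSAT\log(1/\rho)}$ without knowledge of $D$. This term contains no logarithm of $S$, $A$ or $T$. Theorem 2 gives $\sqrt{H^*SAT\log(1/\rho)/2}$ without knowledge of $H^*$. Theorem 3 shows that both constants are optimal, the second for every fixed $A\ge2$.

Our algorithm keeps the epochs, the multiple Dirichlet samples and the extended MDP of Agrawal and Jia. It adds a deterministic bonus, and the sharp constant comes from this bonus. The bonus is inversely proportional to a *discounted* visit count. Discounting makes its total cost telescope to a chosen budget $B$ per state-action pair. Failures of optimism then cost about $vT\log(1/\rho)/(2B)$, where $v$ bounds the variance that any *single* pair contributes under an optimal policy. We show that one can take $v\approx4D/27$. Balancing this cost against $SAB$ gives the result.

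Several ingredients are borrowed.

- Bonuses of order $1/n$ appear in Kolter and Ng (2009) and Lee and Oh (2025). Exp3.P (Auer et al., 2002) makes a similar trade between bonus and confidence.
- Discounted counts come from non-stationary bandits (Garivier and Moulines, 2011).
- Fixing a reference function follows Zhang, Zhou and Ji (2020), and our bound on the planning error is in the style of UCRL2B (Fruit et al., 2020).
- Tolerating failures of optimism in order to remove logarithms is the idea of MOSS (Audibert and Bubeck, 2009). Zamir, Boone, Zurek and Chen (2026) weight such failures by occupancy to remove the logarithms from *episodic* expected regret, up to a constant factor.

Among **other related work**, optimistic posterior sampling is minimax optimal up to logarithms in episodic MDPs (Tiapkin et al., 2022) and stochastic shortest path problems (Xu et al., 2026). Goo and Hong (2026) study Bayesian regret. The bounds of Boone and Zhang and of Zamir, Zurek and Chen also cover weakly communicating MDPs, and their lower-order terms do not involve $D$. Our improvement over them is in the leading term.

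## 2 Preliminaries and Problem Definition

### 2.1 Markov Decision Process (MDP)

An MDP $\mathcal M$ has $S\ge2$ states and $A\ge2$ actions. Each pair $z=(s,a)$ has a reward $r_z\in[0,1]$ and a next-state distribution $P_z$. In a formula containing both $z$ and $s$, the state $s$ is that of $z$. For a function $f$ on states, write $pf=\sum_yp(y)f(y)$ and $\mathrm{sp}(f)=\max f-\min f$.

**Definition 1 (Diameter).** The diameter $D$ is the maximum, over states $s\neq s'$, of the least expected time in which a policy reaches $s'$ from $s$. The MDP is communicating if $D<\infty$.

**Lemma 2.1.** *Let $\mathcal M$ be communicating, with optimal long-run average reward (gain) $\lambda^*$.*

*(a) There is a bias vector $h^*$ with $\lambda^*+h^*(s)=\max_a(r_{s,a}+P_{s,a}h^*)$ for all $s$.*

*(b) There is a distribution $\mu$ on pairs with $\sum_z\mu_zr_z=\lambda^*$ and $\sum_z\mu_z(P_zf-f(s))=0$ for every $f$.*

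*(c) If $P_zf-f(s)\le c$ for all $z$, then $\mathrm{sp}(f)\le cD$.*

Parts (a) and (b) are standard (Puterman, 1994, Chapters 8–9), with $\mu$ a stationary distribution of an optimal policy. For (c), apply optional stopping along a fastest route from a minimizer of $f$ to a maximizer, as in Bartlett and Tewari (2009). We put $H^*=\max\{1,\mathrm{sp}(h^*)\}\le D$, where $h^*$ is a solution of least span.

**Definition 2 (Certificate).** A pair $(\bar g,h)$ is a $\xi$-certificate if
$$r_z+P_zh-h(s)\le\bar g\le\min\{1,\lambda^*+\xi\}\qquad\text{for all }z.$$

By Lemma 2.1, a certificate satisfies $\bar g\ge\lambda^*$ and $\mathrm{sp}(h)\le\bar gD$.

### 2.2 The reinforcement learning problem

In round $t$ the agent plays $z_t=(s_t,a_t)$, receives $r_t=r_{z_t}$, and moves to $s_{t+1}\sim P_{z_t}$. As in Agrawal and Jia, it knows the rewards, the horizon $T$ and a confidence parameter $\rho$, but neither $P$ nor $D$. We take $0<\rho\le1/e$. The regret is
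$$\mathcal R(T,\mathcal M)=T\lambda^*-\sum_{t=1}^Tr_t .$$
The *minimax regret* $\mathcal R^*$ is the infimum of the numbers $x$ such that some algorithm has $\Pr(\mathcal R(T,\mathcal M)>x)\le\rho$ on every MDP with $S$ states, $A$ actions and diameter at most $D$.

Throughout, $C$ denotes an absolute constant that may change between occurrences.

## 3 Algorithm Description

*Some notation.* Set
$$d=SA,\quad L=\log\frac1\rho,\quad \iota=\log\frac{32S^2AT}{\rho},\quad \theta=\tfrac12\min\{d,L\}^{-1/14},\quad J=\lceil\theta^{-3}\rceil .$$
Let $N_z$ count all past visits to $z$, and $N_z(y)$ those followed by $y$. Put $N_z^+=\max\{1,N_z\}$. Let $\hat P_z$ be the empirical next-state distribution, taken to be uniform if $N_z=0$.

**Posterior sampling.** At the start of each epoch, draw $\psi=\lceil C_0S^2\iota\rceil$ independent vectors for every $z$, where $C_0$ is a large absolute constant. To draw one, pick a state $Y$ uniformly and sample
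$$Q\sim\mathrm{Dirichlet}\Big(\Big(\frac{N_z(y)}{S\iota}+\mathbf 1\{y=Y\}\Big)_{y}\Big).\tag{1}$$
Coordinates with parameter zero are zero. Let $\mathcal C_z$ be the convex hull of the draws, and set $\beta=S^2\iota^2$.

There is also a *deterministic option*, which gives a smaller additive term. Set $\beta=S\iota$, and let $\mathcal C_z$ be the polytope of distributions $p$ with $|\sqrt{p(y)}-\sqrt{\hat P_z(y)}|\le\sqrt{\iota/N_z^+}$ for all $y$. All our results hold for both options.

**Extended MDP.** Given planning rewards $\tilde r_z$, solve
$$g+w(s)=\max_a\Big(\tilde r_{s,a}+\max_{p\in\mathcal C_{s,a}}pw\Big)\quad\text{for all }s,\tag{2}$$
and play a maximizing action in every round of the epoch. This is the optimality equation of a finite MDP with one action per vertex of each $\mathcal C_z$. If $P_z\in\mathcal C_z$ for all $z$, that MDP is communicating, so a solution exists and $g\le\max_z\tilde r_z$. If there is no solution, the algorithm plays arbitrarily.

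**Epochs.** Time is divided into blocks, and every pair has a weight $n_z\le N_z$. Both are specified below. An epoch ends when its block ends, or when the pair just played has been played at least $\theta n_z$ times in the epoch. Here $n_z$ is the weight at the start of the epoch.

**Stage 1: finding a certificate.** The first $T_0=\lceil T/(\beta\iota)\rceil$ rounds form one block, with $n_z=N_z$ and $\tilde r_z=r_z$. Let $(\bar g,h)$ be the solution $(g,w)$ of least gain computed in this stage. Define
$$H=1+\mathrm{sp}(h),\qquad v=\mathrm{sp}(h)\,\bar g(1-\bar g)+\theta H,$$
$$\omega=\sqrt{HT/d},\qquad B=\sqrt{vTL/(2d)},\qquad b=B/(J\theta).$$

**Stage 2: discounted bonuses.** Split the remaining rounds into $J$ blocks of length at most $\lceil T/J\rceil$. During block $j$, a visit made in block $i\le j$ of this stage has weight $(1-\theta)^{j-i}$. Let $n_z$ be the total weight of the visits to $z$. Let $\hat q_z$ be the weighted average of $r_z+h(s_{t+1})-h(s)$ over those visits. Put
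$$\hat x_z=\frac{2n_z\mathrm{Var}_{\hat P_z}(h)}{\omega^2}+\iota^{-4},\qquad \varphi(x)=x^{1/4}+x .$$
If $n_z<1/\theta$, set $\tilde r_z=\bar g$. Otherwise set
$$\tilde r_z=\min\Bigg\{\bar g,\ \ \hat q_z+\frac{\min\big\{b,\ \omega\sqrt{8L\hat x_z/\theta}\big\}+4J\omega\varphi(\hat x_z)}{n_z}\Bigg\}.\tag{3}$$
The term $b/n_z$ determines the leading constant. The other parts of the bonus serve to avoid factors of $\log T$.

> **Algorithm 1.** Inputs: states, actions, rewards, $T$, $\rho$.
>
> 1. In each epoch of the first $T_0$ rounds, build the sets $\mathcal C_z$, solve (2) with $\tilde r=r$, and follow the resulting policy.
> 2. Keep the solution $(\bar g,h)$ of least gain, and compute $\omega$ and $b$.
> 3. In each remaining epoch, build the sets $\mathcal C_z$, solve (2) with the rewards (3), and follow the resulting policy.

## 4 Regret Bounds

**Theorem 1.** *For every communicating MDP and every $T$, with probability at least $1-\rho$, Algorithm 1 satisfies*
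$$\mathcal R(T,\mathcal M)\le\Bigg(\sqrt{\frac8{27}}+\frac{C}{\min\{SA,\log(1/\rho)\}^{1/14}}\Bigg)\sqrt{DSAT\log\frac1\rho}\;+\;CDSA\beta^2\iota^4 .$$
*The last term is $CDS^5A\iota^8$ with posterior sampling and $CDS^3A\iota^6$ with the deterministic option.*

*Proof.* The lemmas used here are proved in Section 5 and the appendix. Since $\mathcal R\le T$, we may assume
$$T\ge C_1Dd\beta^2\iota^4,\tag{4}$$
where the absolute constant $C_1$ is chosen after all constants in the lemmas. Put $\Lambda=Dd\beta\iota$. Let $(g_t,w_t)$ be the solution of (2) in force in round $t$, and let $\tilde r_t$ be the planning reward of $z_t$.

By Lemma 5.6, with high probability $P_z\in\mathcal C_z$ in every epoch. Then
$$\tilde r_z+P_zw-w(s)\le g\qquad\text{for all }z.\tag{5}$$
Fix a stage and $\eta\in(0,1]$. If $\mathrm{sp}(w_t)\le5D$ throughout the stage, Lemma 5.7 bounds its planning error:
$$\sum_t(g_t-\tilde r_t)\le C\eta\sum_t(\tilde r_t-g_t)_++C\Lambda/\eta .\tag{6}$$
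We use Lemma 5.6 once, and Lemma 5.7 and Corollary B.3 twice each. Each use fails with probability at most $\rho/16$. Proposition 5.2 fails with probability at most $\rho/4$. The total is less than $\rho$, and we assume that none of these failures occurs.

**(a) Stage 1.** By (5) and Lemma 2.1, $\lambda^*\le g_t\le1$ and $\mathrm{sp}(w_t)\le D$. Taking $\eta=\sqrt{\Lambda/T_0}\le1$ in (6) gives
$$\sum_{t\le T_0}(g_t-r_t)\le C\sqrt{\Lambda T_0}\le C\sqrt{DdT}.$$
This bounds the regret of the stage. Corollary B.3 applied to $h^*$ gives $\sum_{t\le T_0}r_t\le T_0\lambda^*+C\sqrt{DT_0\iota}$. Adding the two bounds shows that $(\bar g,h)$ is a $\xi$-certificate with
$$\xi=C\beta\iota\sqrt{Dd/T}\le1/(2\iota)\le\theta .$$

**(b) Stage 2.** This part uses only (4) and the fact that $(\bar g,h)$ is a $\xi$-certificate with $\xi\le\theta$. Let $q_z=r_z+P_zh-h(s)$ and $\Gamma=\sqrt{HdTL}$. Decompose the regret of a round as
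$$\lambda^*-r_t=(\lambda^*-g_t)+(g_t-\tilde r_t)+(\tilde r_t-q_{z_t})+(q_{z_t}-r_t).$$
We sum each of the four terms over the stage.

- *Optimism.* Lemma 5.3 bounds the first sum by $dB+C\theta\Gamma$, and shows that $\mathrm{sp}(w_t)\le5D$.
- *Planning error.* Both $\tilde r_t$ and $g_t$ are at most $\bar g$, so $(\tilde r_t-g_t)_+\le\xi+\lambda^*-g_t$. Also $dB\le\Gamma$. For $\eta\le\theta$, (6) therefore bounds the second sum by $C(\theta\Gamma+\eta\xi T+\Lambda/\eta)$.
- *Deviation.* Lemma 5.4 bounds the third sum by $dB+C\theta\Gamma$.
- *Fluctuation.* Corollary B.3 applied to $h$ bounds the fourth sum by $C\sqrt{HTL}\le C\theta\Gamma$.

Since $2dB=\sqrt{2vdTL}$, the regret of Stage 2 is at most
$$\sqrt{2vdTL}+C\big(\theta\sqrt{HdTL}+\eta\xi T+\Lambda/\eta\big).\tag{7}$$

Take $\eta=1/(\beta\iota)$. Then $\eta\xi T\le C\sqrt{DdT}\le C\theta\sqrt{DdTL}$ and $\Lambda/\eta=Dd\beta^2\iota^2$. Finally, $\mathrm{sp}(h)\le\bar gD$ gives $H\le2D$ and
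$$v\le D\bar g^2(1-\bar g)+2\theta D\le\big(\tfrac4{27}+2\theta\big)D .$$
Substituting in (7) proves the theorem. ∎

To adapt to the bias span, we change only Stage 1. In this *span variant*, $T_0=\lceil\sqrt{dT}\rceil$ and $\tilde r_z=1/N_z^+$. Take the sets $\mathcal C_z$ and the counts from the epoch of least gain, and put $\zeta=\max_z\sqrt{\beta/N_z^+}$. Let $(\bar g,h)$ solve the linear program
$$\text{minimize }\ \bar g+\frac\zeta\theta\,\mathrm{sp}(h)\quad\text{subject to}\quad r_z+ph-h(s)\le\bar g\ \text{ for all }z\text{ and }p\in\mathcal C_z .$$

**Theorem 2.** *If $T\ge C(DSA\beta\iota)^{12}$, then with probability at least $1-\rho$ the span variant satisfies*
$$\mathcal R(T,\mathcal M)\le\Big(\frac1{\sqrt2}+C\theta\Big)\sqrt{H^*SAT\log\frac1\rho}.$$

*Proof.* Stage 1 costs at most $T_0\le2\sqrt{dT}$. In that stage $g_t\ge0$, $\mathrm{sp}(w_t)\le g_tD\le D$, and $\sum_t\tilde r_t\le Cd\iota$ by (9) below. So (6) with $\eta=1$ shows that the least gain $g$ is at most $C\Lambda/T_0$. In its epoch, (5) gives $1/N_z^+\le g+\mathrm{sp}(w)\le2Dg$ for all $z$. Hence $\zeta^2\le CD\beta\Lambda/T_0\le1$.

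By Lemmas 5.6 and B.1, $(\lambda^*+C\zeta H^*,h^*)$ is feasible for the program. So is $(1,0)$, and every feasible point has $\bar g\ge\lambda^*$. Comparing objective values gives $\bar g\le1$ and $\mathrm{sp}(h)\le(1+C\theta)H^*$. It also shows that $(\bar g,h)$ is a $\xi$-certificate with
$$\xi\le CD\zeta/\theta\le C\Lambda^2T^{-1/4}\le1/\Lambda\le\theta .$$
Now apply (7) with $\eta=\Lambda/\sqrt T$, using $v\le(\frac14+C\theta)H^*$ and $H\le CH^*$. ∎

The next theorem holds even for randomized algorithms that are told the diameter and span bounds.

**Theorem 3.** *Let $0<\varepsilon\le1/10$ and $L\ge C\varepsilon^{-3}$, and fix any algorithm.*

*(a) Suppose $D\ge C(1+\log_AS)/\varepsilon$ and $T\ge C\varepsilon^{-2}DSAL$. On some MDP of diameter at most $D$, with probability greater than $\rho$,*
$$\mathcal R(T,\mathcal M)>(1-C\varepsilon)\sqrt{\tfrac8{27}D(S-1)(A-1)TL}.$$

*(b) Suppose $S$ is even, $W\ge1/\varepsilon$ and $T\ge C\varepsilon^{-2}WS^3AL$. On some MDP with $H^*\le W$ and diameter at most $3SW$, with probability greater than $\rho$,*
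$$\mathcal R(T,\mathcal M)>(1-C\varepsilon)\sqrt{\tfrac12WSATL}.$$

*Proof.* In part (a), put $W=D$. In each part we build a base MDP $\mathcal M_0$ with bias span at most $W$, and alternatives $\mathcal M_1,\dots,\mathcal M_m$ with the same rewards. Let $\lambda_i^*$ be their optimal gains, and let $R_0$ be the claimed bound.

We are done if $\Pr_0(\mathcal R(T,\mathcal M_0)>R_0)>\rho$. Otherwise, Corollary B.3 applied to the bias of $\mathcal M_0$, with $y=\log12$, shows that
$$E=\{-C\sqrt{WT}\le\mathcal R(T,\mathcal M_0)\le R_0\}$$
has $\Pr_0(E)\ge1/4$. Lemma 5.8 will give an index $i$ with $\Pr_i(E)>\rho$. On $E$,
$$\mathcal R(T,\mathcal M_i)\ge T(\lambda_i^*-\lambda_0^*)-C\sqrt{WT}.\tag{8}$$
The last term is absorbed by the factor $1-C\varepsilon$, because $L\ge\varepsilon^{-2}$.

**(a)** We refine the tree construction of Jaksch et al. Arrange $S-1$ states in an $A$-ary tree, filled level by level, and start at the root. Each tree edge is a deterministic action leading to a child. The remaining $m=(S-1)(A-1)+1$ pairs in the tree are called *terminal*. All rewards in the tree are zero.

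Let $\ell=1+\lceil\log_AS\rceil$ and $p=1/(D-\ell)$. A terminal pair $z$ at depth $j$ jumps to the last state $\star$ with probability $p_z=(j+1)p\le\varepsilon$, and otherwise returns to the root. At $\star$, one action pays 1 and moves to the root with probability $p/2$, staying at $\star$ otherwise. The other actions pay 0 and move to the root.

From any state, $\star$ can be reached in expected time at most $\ell+1/p=D$, and any tree state in time at most $2\ell+1\le D$. The optimality equation holds with $\lambda_0^*=2/3$, bias $2j/3$ at depth $j$, and bias $2/(3p)$ at $\star$.

In $\mathcal M_i$, multiply the jump probability of the $i$th terminal pair by $1+\delta$. The diameter is still at most $D$. Repeating that pair shows that
$$\lambda_i^*\ge\frac{2(1+\delta)}{3+2\delta}=\frac23+\frac{2\delta}{9+6\delta}.$$
On $E$, at most $T/3+R_0\le(1+\varepsilon)T/3$ rounds are spent in the tree. Thus $\sum_zp_zN_z\le U:=(1+\varepsilon)pT/3$. Lemma 5.8 applies with $\delta=(1-O(\varepsilon))\sqrt{6DmL/T}\le\varepsilon$. Since $\frac29\sqrt6=\sqrt{8/27}$, (8) proves the claim.

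**(b)** Take a connected $A$-regular bipartite multigraph on the states. The reward $r(s)$ is 0 on one side and 1 on the other. An action selects an incident edge, crosses it with probability $p=(1+\varepsilon)/(2W)\le\varepsilon$, and otherwise stays put. Then $\lambda_0^*=1/2$, with bias $r(s)/(2p)$.

There is one alternative for each of the $m=SA/2$ edges. In $\mathcal M_i$, edge $i$ is crossed with probability $(1+\delta)p$ from its reward-0 end and $(1-\delta)p$ from its reward-1 end. Let $k(s)$ be the graph distance from $s$ to the nearer end of that edge, and put $h^*(s)=(r(s)-\delta k(s))/(2p)$.

For an unchanged pair leading from $s$ to $y$, the quantity $r_z+P_zh^*-h^*(s)$ equals $\frac12+\frac\delta2(k(s)-k(y))$. For the two changed pairs it equals $(1+\delta)/2$. So the optimality equation holds with $\lambda_i^*=(1+\delta)/2$.

Lemma 5.8 applies with $U=pT$ and $\delta=(1-O(\varepsilon))\sqrt{2WSAL/T}\le\varepsilon/S$. The span is at most $(1+S\delta)/(2p)\le W$, and the diameter is at most $S/((1-\delta)p)\le3SW$. Now (8) proves the claim. ∎

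Theorem 3(a) and Theorem 1, with the deterministic option, give the following.

**Corollary 4.1.** *Let $S$, $A$, $1/\rho$ and $D/(1+\log_AS)$ tend to infinity at arbitrary relative rates, with $T\ge DS^5A\iota^{12}$. Then*
$$\mathcal R^*=(1+o(1))\sqrt{\tfrac8{27}\,DSAT\log(1/\rho)} .$$
*The posterior sampling option attains this value once $T\ge DS^9A\iota^{16}$.*

## 5 Proofs of the lemmas used in Section 4

### 5.1 Notation

The parameters satisfy $\theta\le1/2$, $J\le2\theta^{-3}$, $1/\theta\le2\iota$ and $\theta^{-7}\le C\min\{\sqrt d,\sqrt L\}$. We use these inequalities without comment.

When $z$ is played, it has been played at most $\theta n_z\le N_z$ times earlier in the epoch, with $n_z$ and $N_z$ taken at the start of the epoch. An epoch that ends before its block does raises some weight $n$ to at least $\max\{n+1,(1+\theta)n\}$. Hence, with counts taken at the start of the epoch,
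$$\sum_t1/N^+_{z_t}\le Cd\iota,\qquad \#\text{epochs}\le CdJ\iota/\theta\le Cd\iota^2 .\tag{9}$$

In Sections 5.2 and 5.3 we condition on Stage 1, and assume (4) and that $(\bar g,h)$ is a $\xi$-certificate with $\xi\le\theta$. Sums over $t$ run over Stage 2. Put
$$\sigma_z^2=\mathrm{Var}_{P_z}(h),\qquad\alpha_z=\mu_z\sigma_z^2,\qquad x_z=n_z\sigma_z^2/\omega^2 .$$
We have $\theta H\le v\le H\le2D$ and $\Gamma=d\omega\sqrt L$. Also
$$\frac\omega H\ge\sqrt{C_1/2}\,\beta\iota^2,\qquad b^2\ge\frac{\omega^2L}{2J^2\theta}\ge\frac{\omega^2}C .\tag{10}$$
On the event of Lemma 5.6, Lemma B.1 gives $\sqrt{n_z}\,\big|\sigma_z-\mathrm{Var}_{\hat P_z}(h)^{1/2}\big|\le CH\sqrt\beta$. Together with (10), this yields
$$x_z\le\hat x_z\le4x_z+2\iota^{-4}.\tag{11}$$
Lemmas 5.3 and 5.4 are stated on the good events listed in the proof of Theorem 1.

### 5.2 Optimism

We first bound the variance that one pair can carry. This bound is the source of the leading constant.

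**Lemma 5.1.** *Let $u=\max h-h$. For every $z$,*
$$\sigma_z^2\le P_zu^2-u(s)^2+2H\qquad\text{and}\qquad\alpha_z\le v .$$
*Moreover, $\sum_z\alpha_z\le2H$.*

*Proof.* The certificate gives $u(s)-P_zu\le1$, so $u(s)^2-(P_zu)^2\le2H$. This proves the first inequality. Averaging it over $\mu$ proves the last.

Fix $z_0$ and let $c=P_{z_0}h$. Put $e=P_{z_0}(h-c)_+=P_{z_0}(c-h)_+$. Then
$$\sigma_{z_0}^2\le(\max h-c)e+(c-\min h)e=\mathrm{sp}(h)\,e .$$
Let $\phi(y)=\min\{y,c\}$. By concavity, $\phi(P_zh)-P_z\phi(h)\ge0$ for every $z$, and this difference equals $e$ at $z_0$. Lemma 2.1(b) therefore gives
$$\mu_{z_0}e\le\sum_z\mu_z\big(\phi(P_zh)-\phi(h(s))\big)\le\sum_z\mu_z(\bar g-r_z)_+\le\sum_z\mu_z\,\bar g(1-r_z)=\bar g(1-\lambda^*).$$
Hence $\alpha_{z_0}\le\mathrm{sp}(h)\,\bar g(1-\bar g+\xi)\le v$. ∎

The next result is proved in Appendix A.1. In part (iii), the factor $L$ is paid only once across all pairs and blocks.

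**Proposition 5.2.** *With probability at least $1-\rho/4$, there are numbers $\chi_{z,j}\ge0$ with the following properties. Write $M_z=\max_j\chi_{z,j}$ and $X_{z,j}=(1+\theta)\sum_{i\le j}(1-\theta)^{j-i}\chi_{z,i}$.*

*(i) $M_z\le C\iota$ for all $z$.*

*(ii) $\sum_{z,j}\chi_{z,j}\le C(d\theta^{-4}+L)$.*

*(iii) $\sum_{z,j}\alpha_z\chi_{z,j}\le(1+C\theta)vL$.*

*(iv) $\sum_z\alpha_zM_z^{3/2}\mathbf 1\{M_z>2L\}\le C\theta^{-3}H$.*

*(v) Throughout block $j$, whenever $n_z>0$,*
$$n_z|\hat q_z-q_z|\le\omega\sqrt{2x_zX_{z,j}}+2J\omega\varphi(x_z)+J\omega/\iota .$$

Summing geometric series gives $X_{z,j}\le2M_z/\theta$ and $\sum_jX_{z,j}\le\frac{1+\theta}\theta\sum_j\chi_{z,j}$.

**Lemma 5.3 (Optimism).** *We have $\sum_t(\lambda^*-g_t)\le dB+C\theta\Gamma$, and $\mathrm{sp}(w_t)\le5D$ throughout Stage 2.*

*Proof.* We claim that in every epoch of block $j$, for every $z$,
$$q_z-\tilde r_z\le\sigma_z^2\kappa_{z,j},\qquad\kappa_{z,j}=\frac{X_{z,j}}{2b}+\frac{(4M_z/\theta)^{3/2}}\omega\mathbf 1\{M_z>2L\}.\tag{12}$$
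This is clear if $\tilde r_z=\bar g$, since $q_z\le\bar g$. Otherwise, drop the subscripts. By (11), $\varphi(\hat x)\ge\max\{\varphi(x),1/\iota\}$. So (3) and Proposition 5.2(v) give
$$q-\tilde r\le\frac1n\Big(\omega\sqrt{2xX}-\min\big\{b,\omega\sqrt{8Lx/\theta}\big\}-\omega x^{1/4}\Big).$$
We may assume $\sigma>0$. If the minimum equals $b$, the right side is at most
$$\sigma\sqrt{2X/n}-b/n\le\sigma^2X/(2b).$$
If the minimum equals its second argument and $M\le2L$, then $2X\le8L/\theta$ and the right side is negative. In the remaining case it is at most
$$\frac{\sigma^2}\omega\big(\sqrt{2X}\,x^{-1/2}-x^{-3/4}\big)\le\frac{\sigma^2}\omega(2X)^{3/2},$$
because the bracket is positive only if $x^{-1/2}<2X$. This proves (12).

Averaging (5) over $\mu$ gives $g\ge\sum_z\mu_z\tilde r_z$, while $\sum_z\mu_zq_z=\lambda^*$. Every block has at most $(1+\theta)T/J$ rounds. By parts (iii) and (iv),
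$$\sum_t(\lambda^*-g_t)\le\frac{(1+\theta)T}J\sum_{z,j}\alpha_z\kappa_{z,j}\le(1+C\theta)\frac{vTL}{2J\theta b}+C\theta^{-9/2}\frac{HT}\omega .$$
The first fraction on the right equals $dB$, and $HT/\omega=\Gamma/\sqrt L$. This proves the first statement.

By part (i) and (10), $\kappa_{z,j}\le C\iota^3/\omega\le1/H$. Combining (5), (12) and Lemma 5.1, the function $f=w+h-u^2/H$ satisfies $P_zf-f(s)\le g+2\le3$ for all $z$. So $\mathrm{sp}(f)\le3D$, and $\mathrm{sp}(w)\le3D+2\,\mathrm{sp}(h)\le5D$. ∎

### 5.3 Deviation Bounds

**Lemma 5.4.** *We have $\sum_t(\tilde r_t-q_{z_t})\le dB+C\theta\Gamma$.*

*Proof.* Let $\bar N_z$ be the number of visits to $z$ in Stage 2, and let $\bar x_z=\bar N_z\sigma_z^2/\omega^2$. Corollary B.3 applied to $h$ gives $\sum_z\bar x_z\le Cd$.

A visit to a pair whose weight at the start of the epoch is below $1/\theta$ ends that epoch. There are at most $1+1/\theta$ such visits per pair and block, and each contributes at most $H$. Their total is at most $CdJH/\theta\le C\theta\Gamma$.

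Consider any other visit to $z$ in block $j$, with weight $n\ge1/\theta$ at the start of the epoch. By (3), (11) and Proposition 5.2(v), it contributes at most $(F_1(n)+F_2(n))/n$, where
$$F_1(y)=\min\big\{b,\sigma_z\sqrt{32Ly/\theta}\big\},\qquad F_2(y)=\sigma_z\sqrt{2yX_{z,j}}+CJ\omega\big(\varphi(y\sigma_z^2/\omega^2)+1/\iota\big).$$
The visit raises the running weight from some $\nu$ to $\nu+1$, with $n\le\nu$ and $\nu+1\le(1+2\theta)n$. Both functions are nondecreasing, so the contribution is at most
$$(1+2\theta)\int_\nu^{\nu+1}\big(F_1(y)+F_2(y)\big)\frac{dy}y .$$

*The main part.* Let $G(y)=\int_0^yF_1(y')\,dy'/y'$, and follow $G$ along the running weight of $z$. Visits increase it by the integrals above. Each change of block decreases it by at most $b\log\frac1{1-\theta}\le b\theta(1+\theta)$. The integrals of $F_1(y)/y$ for this pair therefore sum to at most
$$G(\bar N_z)+Jb\theta(1+\theta)=G(\bar N_z)+(1+\theta)B .$$
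By (10), the two arguments of the minimum in $F_1$ agree at a point where $y\sigma_z^2/\omega^2\ge1/(64J^2)$. Hence
$$G(\bar N_z)\le b\big(2+\log(64J^2)+\bar x_z\big).$$
Since $b\le\theta^2B$, the main part summed over all pairs is at most $(1+C\theta)dB$.

*The remainder.* Within a block, the intervals of integration are disjoint and lie in $[1,\bar N_z]$. The integrals of $F_2(y)/y$ thus total at most $C\omega\sqrt{\bar x_zX_{z,j}}+CJ\omega(1+\bar x_z)$. By Cauchy–Schwarz and Proposition 5.2(ii), the sum over $z$ and $j$ is at most
$$C\omega\sqrt{Jd\,\theta^{-1}(d\theta^{-4}+L)}+CJ^2d\omega\le C\omega\big(\theta^{-6}d+\theta^{-2}\sqrt{dL}\big)\le C\theta\Gamma .\qquad∎$$

### 5.4 The extended MDP

The following anti-concentration bound is proved in Appendix A.2. Tiapkin et al. (2022) prove related bounds for Dirichlet distributions with an optimistic atom. The uniformly random state in (1) is adapted from the simple optimistic sampling of Agrawal and Jia.

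**Proposition 5.5.** *Suppose $N_z\,\mathrm{KL}(\hat P_z\|P_z)\le S\iota$. For every $f$, a draw $Q$ from (1) satisfies $\Pr(Qf\ge P_zf)\ge e^{-18}/(4S)$.*

**Lemma 5.6.** *With probability at least $1-\rho/16$, in every epoch and for every $z$, we have $P_z\in\mathcal C_z$ and*
$$\big\|\sqrt p-\sqrt{\hat P_z}\big\|_2^2\le C\beta/N_z^+\qquad\text{for all }p\in\mathcal C_z .$$

*Proof.* For the deterministic option, apply Fact 3(a) and a union bound over pairs, next states and sample sizes.

Consider posterior sampling. By Fact 3(b), the hypothesis of Proposition 5.5 holds for all pairs and sample sizes, except with probability $dTe^{-\iota}\le\rho/64$. The sets $\{p:pf\ge0\}$ with $P_zf=0$ form a class of VC dimension at most $S$. By Proposition 5.5 and Fact 4, the $\psi$ draws meet all of these sets, in every epoch and for every $z$, except with further probability $\rho/64$. Then no hyperplane strictly separates $P_z$ from $\mathcal C_z$, so $P_z\in\mathcal C_z$.

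The distance bound is trivial if $N_z=0$. Otherwise write a draw as $Q=G/\sum_yG_y$ with independent Gamma variables $G_y$, and let $c_y=N_z(y)/(S\iota)$. By Fact 3(c), except with probability $\rho/64$, all draws satisfy $|\sqrt{G_y}-\sqrt{c_y}|\le C\sqrt\iota$ for all $y$. Normalizing,
$$\big\|\sqrt Q-\sqrt{\hat P_z}\big\|_2\le\frac{2\|\sqrt G-\sqrt c\|_2}{\|\sqrt c\|_2}\le\frac{CS\iota}{\sqrt{N_z}} .$$
The squared distance is convex in $Q$, so the bound extends to $\mathcal C_z$. ∎

**Lemma 5.7.** *Fix a stage and $\eta\in(0,1]$. Outside an event of probability $\rho/16$, inequality (6) holds whenever the event of Lemma 5.6 occurs and $\mathrm{sp}(w_t)\le5D$ throughout the stage.*

*Proof.* Apply Lemma B.2 with $W=5D$ and $y=\log(48/\rho)$ to $w_t-\min w_t$. In rounds where the span bound fails, use the zero function instead. Let $V=\sum_t\mathrm{Var}_{P_{z_t}}(w_t)$.

By (2), $g_t-\tilde r_t=p_tw_t-w_t(s_t)$ for some $p_t\in\mathcal C_{z_t}$. Lemmas 5.6 and B.1, Cauchy–Schwarz and (9) give
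$$\Delta:=\sum_t|(p_t-P_{z_t})w_t|\le C\sqrt{\Lambda V/D}+C\Lambda .$$
The first inequality of Lemma B.2, together with (9), yields
$$V/D\le C\Big(\sum_t(\tilde r_t-g_t)_++\Delta+\Lambda\Big).$$
Solving for $V$ gives $V/D\le C\sum_t(\tilde r_t-g_t)_++C\Lambda$. The second inequality of Lemma B.2 now gives
$$\sum_t(g_t-\tilde r_t)\le\Delta+\eta V/D+C\Lambda/\eta\le C\eta V/D+C\Lambda/\eta,$$
which proves (6). ∎

### 5.5 Change of measure

Let $Z_1,\dots,Z_m$ be disjoint sets of pairs in an MDP $\mathcal M_0$. Suppose each pair $z$ in these sets has two possible successors, one of them with probability $p_z\le\varepsilon$. Let $\mathcal M_i$ replace $p_z$ by $(1+\delta)p_z$ or $(1-\delta)p_z$ for each $z\in Z_i$. Put $U_i=\sum_{z\in Z_i}p_zN_z$, with counts taken after round $T$.

**Lemma 5.8.** *Let $\varepsilon\le1/10$ and $L\ge C\varepsilon^{-3}$. Let $E$ be an event determined by the trajectory, with $\Pr_0(E)\ge1/4$ and $\sum_iU_i\le U$ on $E$. If $\delta=\sqrt{2(1-8\varepsilon)mL/U}\le\varepsilon$, then $\Pr_i(E)>\rho$ for some $i$.*

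*Proof.* Let $\bar U=U/((1-\varepsilon)m)$. On $E$, at least $\varepsilon m$ indices satisfy $U_i\le\bar U$. So some $i$ has $\Pr_0(E,\ U_i\le\bar U)\ge\varepsilon/4$.

Under $\mathcal M_0$, a visit to $z\in Z_i$ adds a term to the log-likelihood ratio of $\mathcal M_0$ against $\mathcal M_i$. This term has variance at most $Cp_z\delta^2$ and mean
$$\int_{p_z}^{(1\pm\delta)p_z}\frac{x-p_z}{x(1-x)}\,dx\le\frac{p_z\delta^2}{2(1-3\varepsilon)} .$$
Sum the centered terms over the visits that leave the running value of $U_i$ at most $\bar U$. This is a martingale with variance at most $C\bar U\delta^2\le CL$. By Chebyshev's inequality, it exceeds $\varepsilon L$ with probability at most $\varepsilon/8$.

So on a part of $E$ with $\Pr_0$-probability at least $\varepsilon/8$, the log-likelihood ratio is at most $\frac{1-8\varepsilon}{1-4\varepsilon}L+\varepsilon L\le(1-3\varepsilon)L$. Therefore $\Pr_i(E)\ge\frac\varepsilon8e^{3\varepsilon L}\rho>\rho$. ∎

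## 6 Conclusions

In the regime of Corollary 4.1, the minimax high-probability regret of communicating MDPs is asymptotic to $\sqrt{(8/27)DSAT\log(1/\rho)}$, and it can be attained without knowing $D$. The constant is the maximum of $\sqrt{2\lambda^2(1-\lambda)}$, reached at gain $\lambda=2/3$.

Our results leave several questions open. For fixed $A$ and large $S$, the diameter bounds differ by a factor $\sqrt{1-1/A}$. We do not identify the constant for expected regret. The exponent $1/14$ and the requirements on $T$ are unlikely to be optimal. Finally, we do not know whether posterior sampling without a bonus can attain the exact constant.

## A Missing proofs from Section 5

### A.1 Concentration of the discounted estimates: Proof of Proposition 5.2

Generate Stage 2 from independent lists, one for each $(z,j)$, each consisting of $T$ independent draws from $P_z$. The $k$th visit to $z$ in block $j$ uses the $k$th entry of its list. Let $\Sigma_{z,j}(k)$ be the sum of $h(\cdot)-P_zh$ over the first $k$ entries. Define $\chi_{z,j}$ as the least $c\ge0$ such that, for all $k\le T$,
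$$|\Sigma_{z,j}(k)|\le\sqrt{2(1+\theta)k\sigma_z^2c}+2\omega\varphi(k\sigma_z^2/\omega^2)+H(c+\log T).\tag{13}$$
These variables are independent. We claim that
$$\Pr(\chi_{z,j}>c)\le(8/\theta)e^{-c}.\tag{14}$$

Assume $\sigma_z>0$, since otherwise $\chi_{z,j}=0$. Put $x(k)=k\sigma_z^2/\omega^2$. For each integer $m$, let class $m$ consist of the $k\le T$ with $(1+\theta)^{m-1}<x(k)\le(1+\theta)^m$. Set
$$\pi_m=\min\{\log T,\ (|m|-1)_+\log(1+\theta)\}.$$
On class $m$ we have $\pi_m\le|\log x(k)|$. Apply Fact 2 at the largest element of the class, with $y=c+\pi_m$. Since $\sqrt{x|\log x|}\le\varphi(x)$, inequality (13) holds on the whole class except with probability $2e^{-c-\pi_m}$. At most $T$ classes are nonempty, so over those classes $\sum_me^{-\pi_m}\le4+2/\theta\le4/\theta$. This proves (14).

Consequently, the $\chi_{z,j}$ are jointly stochastically dominated by $\log(8/\theta)+E_{z,j}$, where the $E_{z,j}$ are independent standard exponentials. We show that each of (i)–(iv) fails with probability at most $\rho/16$.

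(i) Apply (14) and a union bound.

(ii) Use $\mathbb E e^{E_{z,j}/2}=2$, Markov's inequality, and $J\log(8/\theta)\le C\theta^{-4}$.

(iii) Since $\alpha_z\le v$, Jensen's inequality gives $\mathbb E\exp((1-\theta)\alpha_zE_{z,j}/v)\le\theta^{-\alpha_z/v}$. Using $\sum_z\alpha_z\le2H$ and Markov's inequality, with probability at least $1-\rho/16$,
$$\sum_{z,j}\alpha_z\chi_{z,j}\le2HJ\log\frac8\theta+\frac{v\log(16/\rho)+2HJ\log(1/\theta)}{1-\theta}.$$
Since $H\le v/\theta$, this is at most $(1+2\theta)vL+C\theta^{-5}v\le(1+C\theta)vL$.

(iv) By (14), $\Pr(M_z>2L)\le C\theta^{-4}\rho^2$ and $\mathbb EM_z^3\le C\log^3(8J/\theta)\le C\theta^{-2}$. Cauchy–Schwarz gives $\mathbb E[M_z^{3/2}\mathbf 1\{M_z>2L\}]\le C\theta^{-3}\rho$. Sum with weights $\alpha_z$ and apply Markov's inequality.

(v) Let $k_i$ be the number of visits to $z$ made so far in block $i$. Then
$$n_z=\sum_{i\le j}(1-\theta)^{j-i}k_i,\qquad n_z(\hat q_z-q_z)=\sum_{i\le j}(1-\theta)^{j-i}\Sigma_{z,i}(k_i).$$
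Apply (13) to each summand. By Cauchy–Schwarz, the square-root terms total at most $\omega\sqrt{2x_zX_{z,j}}$. The middle terms total at most $2J\omega\varphi(x_z)$, because $\gamma\varphi(x)\le\varphi(\gamma x)$ for $\gamma\in[0,1]$. By (i) and (10), the last terms total at most $CJH\iota\le J\omega/\iota$. ∎

### A.2 Anti-concentration of the Dirichlet draws: Proof of Proposition 5.5

Shift $f$ so that $P_zf=0$. Condition on $Y$ being a maximizer of $f$, which has probability at least $1/S$. If $\max f=0$, then $f$ vanishes at $Y$ and on the support of $P_z$, so $Qf=0$. Otherwise scale $f$ so that $\max f=1$.

Let $c_y=N_z(y)/(S\iota)$ and $Z=\sum_yG_yf(y)$, with independent $G_y\sim\mathrm{Gamma}(c_y)$. Then $\Pr(Qf\ge0)=\Pr(Z+G'\ge0)$, where $G'$ is an independent standard exponential. For $0\le\tau<1$, Jensen's inequality gives
$$\sum_y\hat P_z(y)\log(1-\tau f(y))\le\mathrm{KL}(\hat P_z\|P_z)+\log P_z(1-\tau f)=\mathrm{KL}(\hat P_z\|P_z).$$
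Hence
$$\Psi(\tau):=\log\mathbb Ee^{\tau Z}=-\sum_yc_y\log(1-\tau f(y))\ge-1 .$$
For $\tau\le1/4$, define
$$\Delta(\tau)=\Psi(2\tau)-2\Psi(\tau)=\sum_yc_y\log\Big(1+\frac{\tau^2f(y)^2}{1-2\tau f(y)}\Big).$$
For $\tau\le1/8$, doubling $\tau$ multiplies each fraction by at most 6, so $\Delta(2\tau)\le6\Delta(\tau)$. The Paley–Zygmund inequality gives
$$\Pr\big(e^{\tau Z}\ge\tfrac12e^{\Psi(\tau)}\big)\ge\tfrac14e^{-\Delta(\tau)} .$$

If $\Delta(1/8)\le3$, then $Z\ge-14$ with probability at least $e^{-3}/4$. Independently, $G'\ge14$ with probability $e^{-14}$, which suffices.

Otherwise, choose $\tau<1/8$ with $\Delta(\tau)=3$. Then $\Psi(2\tau)\ge1$ and $\Delta(2\tau)\le18$. The Paley–Zygmund inequality at $2\tau$ gives $\Pr(Z>0)\ge e^{-18}/4$. ∎

## B Useful deviation inequalities

**Fact 1** (Freedman, 1975). Let $Z_t\le c$ be finitely many martingale differences, with conditional variances summing to $V$. For fixed $0<\eta\le1/c$, we have $\sum_tZ_t\le\eta V+y/\eta$ with probability at least $1-e^{-y}$.

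**Fact 2** (maximal Bernstein inequality; Freedman, 1975). Let $\Sigma(k)$ be the partial sums of i.i.d. centered variables with variance $\sigma^2$ and absolute value at most $H$. Then $\max_{k\le n}|\Sigma(k)|\le\sqrt{2n\sigma^2y}+Hy$ with probability at least $1-2e^{-y}$.

**Fact 3** (Cover and Thomas, 2006; Boucheron et al., 2013). Let $\hat P$ be the empirical distribution of $n$ independent draws from a distribution $P$ on $S$ points.

(a) For each point $x$, $\Pr\big(n(\sqrt{\hat P(x)}-\sqrt{P(x)})^2>y\big)\le2e^{-y}$. This is the Chernoff bound combined with $\|\sqrt p-\sqrt{p'}\|_2^2\le\mathrm{KL}(p\|p')$.

(b) $\Pr\big(n\,\mathrm{KL}(\hat P\|P)>y\big)\le(n+1)^{S-1}e^{-y}$.

(c) If $G\sim\mathrm{Gamma}(c)$, then $-\sqrt{2cy}\le G-c\le\sqrt{2cy}+y$ with probability at least $1-2e^{-y}$. On this event, $|\sqrt G-\sqrt c|\le\sqrt{2y}$.

**Fact 4** (Blumer et al., 1989). Consider a class of half-spaces with VC dimension at most $k$. With probability at least $1-e^{-y}$, a sample of $C\epsilon^{-1}(k\log(2/\epsilon)+y)$ independent points meets every member of the class that has probability at least $\epsilon$.

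**Lemma B.1.** *For distributions $p,p'$ with $\|\sqrt p-\sqrt{p'}\|_2\le\epsilon$, and any $f$,*
$$\sqrt{\mathrm{Var}_pf}\le\sqrt{\mathrm{Var}_{p'}f}+\epsilon\,\mathrm{sp}(f),\qquad|(p-p')f|\le2\epsilon\sqrt{\mathrm{Var}_{p'}f}+\epsilon^2\mathrm{sp}(f).$$

*Proof.* Center $f$ so that $p'f=0$, which gives $\|f\|_\infty\le\mathrm{sp}(f)$. The first bound is the triangle inequality for $\|\sqrt p\,f\|_2$. For the second, write $p-p'=2\sqrt{p'}(\sqrt p-\sqrt{p'})+(\sqrt p-\sqrt{p'})^2$ and apply Cauchy–Schwarz. ∎

**Lemma B.2.** *Consider any algorithm and a fixed interval of rounds. Let $f_t$ take values in $[0,W]$ and be determined before $s_{t+1}$ is drawn. Suppose the interval splits into at most $K$ runs on which $f_t$ does not change. Put $V=\sum_t\mathrm{Var}_{P_{z_t}}(f_t)$. For fixed $\eta\in(0,1]$, with probability at least $1-3e^{-y}$,*
$$V\le4W\sum_t\big(f_t(s_t)-P_{z_t}f_t\big)_++2W^2K+16W^2y,$$
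$$\Big|\sum_t\big(P_{z_t}f_t-f_t(s_t)\big)\Big|\le\eta V/W+WK+Wy/\eta .$$

*Proof.* Write the $t$th variance as
$$\big[P_{z_t}f_t^2-f_t(s_{t+1})^2\big]+\big[f_t(s_{t+1})^2-f_t(s_t)^2\big]+\big[f_t(s_t)^2-(P_{z_t}f_t)^2\big].$$
Since $\mathrm{Var}(f_t^2)\le4W^2\mathrm{Var}(f_t)$, Fact 1 with parameter $1/(8W^2)$ bounds the sum of the first brackets by $V/2+8W^2y$. The second brackets telescope to at most $W^2K$. Each third bracket is at most $2W(f_t(s_t)-P_{z_t}f_t)_+$. Rearranging proves the first inequality.

For the second, apply Fact 1 with parameter $\eta/W$ to $\pm(P_{z_t}f_t-f_t(s_{t+1}))$, and telescope the remaining terms. ∎

**Corollary B.3.** *Let $f$ be fixed, with $\mathrm{sp}(f)\le W$ and $P_zf-f(s)\le1$ for all $z$. Let $y\ge1$ and $n\ge Wy$. Over a fixed interval of at most $n$ rounds, with probability at least $1-3e^{-y}$,*
$$\sum_t\mathrm{Var}_{P_{z_t}}(f)\le22Wn,\qquad\Big|\sum_t\big(P_{z_t}f-f(s_t)\big)\Big|\le24\sqrt{Wny}.$$

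*Proof.* Apply Lemma B.2 to $\max f-f$, with $K=1$ and $\eta=\sqrt{Wy/n}$. ∎
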